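\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PAoI}{\mathrm{PAoI}}

\begin{document}

\title{A Short Derivation of Average and Peak Age in Tandem Computation--Transmission Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zou, Ozel and Subramaniam studied status updates that pass through a bufferless computation server and then through an exponential transmission server. Jobs arrive as a Poisson process and computation times have a general distribution. They gave closed forms for the average age of information (AoI) and the average peak AoI under four packet management schemes. We derive all eight quantities from one observation: in the long run, the time stamp held at any stage of the system advances as fast as time itself. Each scheme then reduces to one balance equation and a count of the delivered packets. We assume that computation times have finite mean and that the transmission times are independent of the first queue. The same argument covers either computation discipline followed by any of the three transmission disciplines. Three of our eight expressions coincide with those in the arXiv text of Zou et al. The other five correct theirs, and we identify the steps responsible for the difference.
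\end{abstract}

\section{Introduction}

An edge device often processes a measurement before sending it. More processing shortens the transmission, but the measurement ages while it is processed. Zou, Ozel and Subramaniam \cite{zou} modeled this tradeoff by a computation queue and a transmission queue in tandem. Their main result is a set of closed forms for average AoI and average peak AoI under four schemes. The purpose of this paper is to give a short, self-contained proof of that result, in corrected form.

The queueing analysis of AoI began with \cite{kaul}, and \cite{costa} introduced peak AoI and packet management. Single queues with general distributions and fresh arrivals are treated in \cite{inoue,soysal}. For tandems in which every server is memoryless, \cite{yates} finds the average AoI under preemption, and \cite{sinha} finds the average peak AoI without buffers. Reference \cite{miguelez} allows packets to arrive with an initial age. It expresses the resulting correction through a cross moment that remains to be evaluated in each model. To our knowledge, \cite{zou} and its conference precursor contain the only earlier derivation for the present schemes with a general computation time. That derivation builds an equivalent queue for each scheme and evaluates the cross moment of inter-arrival time and system time, conditioning on the state seen by the previous packet.

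Our proof combines several known ideas. Letting the service clock run while the server is idle is the ``fake update'' device of \cite{yateskaul,yates}, which explains there why a preemptive server of rate $\mu$ adds $1/\mu$ to the average age. Measuring age against the newest available packet is the relative AoI of \cite{kesidis,zourel}. Our balance equation is an instance of rate conservation \cite{miyazawa}, and our decomposition of a peak is the usual one \cite{costa,inoue}. The step we add is to track the time stamp of the last packet to have \emph{entered transmission}, and to apply the balance to it. This makes the idle clock useful for non-preemptive servers too. The contributions are as follows:
\begin{itemize}
\item We obtain average AoI and average peak AoI for all four schemes of \cite{zou}, for every computation time distribution with finite mean. The proof needs no equivalent queues, no cross moment involving a system time, and no conditional moment generating functions. The existence of the long-run averages is proved.
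\item We use the first queue only through the fact that it emits i.i.d.\ pairs of inter-completion time and packet age. Preemption in the first queue therefore requires no new analysis of the second.
\item We show that five of the eight expressions in \cite{zou} do not hold as printed. Four of them omit a covariance that vanishes for deterministic computation times. The fifth also miscounts the delivered packets. Theorem~\ref{thm} gives the correct values and agrees with \cite{zou} on the other three.
\end{itemize}

\section{The Tandem Queue Model}

Jobs arrive as a Poisson process of rate $\lambda$ at a computation server with no buffer. Computation times are independent copies of $P\ge0$, with $\E[P]<\infty$. A job that finds this server busy is either dropped (M/GI/1/1) or replaces the job in service (M/GI/1 with preemption). We write
\[
M_P(\gamma)=\E[e^{-\gamma P}],\qquad M_{(P,1)}(\gamma)=\E[Pe^{-\gamma P}].
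\]
A completed job becomes a packet, stamped with the time at which its computation began, and joins the second queue. Transmission times are exponential with rate $\mu$, independent of each other and of the first queue. A packet that finds the transmitter busy is treated in one of three ways:
\begin{itemize}
\item GI/M/1/1: it is dropped.
\item GI/M/1/$2^*$: it waits in a one-packet buffer, replacing any packet already there.
\item GI/M/1 with preemption: it replaces the packet in transmission.
\end{itemize}
The four schemes of \cite{zou} are M/GI/1/1 followed by each of these, and M/GI/1 with preemption followed by GI/M/1/$2^*$. The coupling $1/\mu=g(\E[P])$ imposed there only selects the value of $\mu$, and can be substituted into any formula below.

The AoI is $\Delta(t)=t-u(t)$, where $u(t)$ is the stamp of the last packet delivered by time $t$. The average AoI $\E[\Delta]$ is the limit of $t^{-1}\int_0^t\Delta(s)\,ds$. The average peak AoI $\E[\PAoI]$ is the limit of the arithmetic mean of $\Delta(\tau-)$ over successive delivery times $\tau$.

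\subsection{Closed Form Expressions}

Let packet $i$ have stamp $t_i$ and reach the second queue at time $c_i$. Put
\[
D_i=c_i-c_{i-1},\qquad A_i=c_i-t_i,\qquad X_i=t_i-t_{i-1}=A_{i-1}+D_i-A_i .
\]
The first queue is empty at each $c_i$ and its arrivals are Poisson. Hence the pairs $(D_i,A_i)$ are i.i.d., with $0\le A<D$. Define
\[
d=\E[D],\qquad a=\E[A],\qquad \Delta_c=a+\frac{\E[D^2]}{2d},\qquad
F(\gamma)=\E[e^{-\gamma D}],\qquad G(\gamma)=\E[Ae^{-\gamma D}],
\]
and, for $k\ge0$,
\[
q_k=\frac{(-\mu)^k}{k!}F^{(k)}(\mu),\qquad m_k=\frac{(-\mu)^k}{k!}G^{(k)}(\mu).
\]

\begin{Theorem}\label{thm}
Let the pairs $(D_i,A_i)$ be i.i.d.\ with $0\le A<D$ and $d<\infty$, and let the transmission times be i.i.d.\ exponential with rate $\mu$, independent of these pairs. Then both averages exist almost surely, with $\E[\Delta]=\infty$ when $\E[D^2]=\infty$, and they take the following values.

(a) If the second queue is GI/M/1/1,
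\[
\E[\Delta]=\Delta_c+\frac1\mu+\frac{q_1/\mu+aq_0-m_0}{1-q_0},\qquad
\E[\PAoI]=\frac1\mu+\frac{d+a-m_0}{1-q_0}.
\]

(b) If it is GI/M/1/$2^*$, then with $p=q_0/(1-q_1)$ and $b=m_0+pm_1$,
\[
\E[\Delta]=\Delta_c+\frac1\mu+\frac{(q_1+2pq_2)/\mu+aq_0-(1-q_1)b}{\mu d},\qquad
\E[\PAoI]=\frac1\mu+\frac{d+a-q_0b+q_0(1-p)/\mu}{1-pq_0}.
\]

(c) If it is GI/M/1 with preemption,
\[
\E[\Delta]=\Delta_c+\frac1\mu,\qquad
\E[\PAoI]=a+\frac1\mu+\frac{d-q_1/\mu}{1-q_0}.
\]

(d) Both computation queues satisfy the hypothesis when $\E[P]<\infty$. For M/GI/1/1,
\[
F(\gamma)=\frac{\lambda M_P(\gamma)}{\lambda+\gamma},\quad
G(\gamma)=\frac{\lambda M_{(P,1)}(\gamma)}{\lambda+\gamma},\quad
a=\E[P],\quad d=a+\frac1\lambda,\quad
\Delta_c=a+\frac1\lambda+\frac{\E[P^2]}{2d}.
\]
For M/GI/1 with preemption,
\[
F(\gamma)=\frac{\lambda M_P(\lambda+\gamma)}{\gamma+\lambda M_P(\lambda+\gamma)},\quad
G(\gamma)=\frac{\lambda M_{(P,1)}(\lambda+\gamma)}{\gamma+\lambda M_P(\lambda+\gamma)},\quad
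a=\frac{M_{(P,1)}(\lambda)}{M_P(\lambda)},\quad
\Delta_c=d=\frac1{\lambda M_P(\lambda)}.
\]
\end{Theorem}

The rest of this section proves two lemmas common to all schemes. Sections~\ref{sec:a}--\ref{sec:d} then prove parts (a)--(d).

\subsection{A Common Transmission Clock}

Take a Poisson process of rate $\mu$, independent of the first queue, and call its points \emph{ticks}. Let each tick complete the transmission in progress, if there is one. By memorylessness this realizes the model. Call $(c_{i-1},c_i]$ \emph{gap} $i$, and let $N_i$ be the number of ticks in it. Writing $\E[Z;E]$ for $\E[Z\one_E]$, the Poisson law gives
\begin{equation}\label{eq:q}
\Pr[N_i=k]=q_k,\qquad \E[A_i;N_i=k]=m_k,\qquad \E[D_i;N_i=k]=\frac{(k+1)q_{k+1}}{\mu}.
\end{equation}
If $S$ is the time from $c_0$ to the next tick, then also
\begin{equation}\label{eq:S}
\E[S;N_1\ge1]=\E\int_0^{D_1}s\mu e^{-\mu s}\,ds=\frac{1-q_0-q_1}{\mu}.
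\end{equation}

The gaps, each with its pair $(D_i,A_i)$ and the positions of its ticks, are i.i.d. Extend this sequence to all $i\in\mathbb Z$, with $c_0=0$. Any gap with $N_i\ge2$ empties the second queue, and such gaps occur infinitely often in both directions. Thus the state at $c_i$ is a fixed function of gaps $i,i-1,\dots$, and is independent of the later gaps. A system started in any other state has the same AoI from the first delivery after such a gap. We may therefore work with this stationary version. By Birkhoff's ergodic theorem, the average over $i$ of any nonnegative quantity attached to gap $i$ or packet $i$ converges almost surely to its expectation.

We also use the smoothing formula for Poisson processes \cite[Ch.~II]{bremaud}. If $H\ge0$ is left-continuous, and $H(t)$ is determined by the ticks before $t$ and by variables independent of the ticks, then
\begin{equation}\label{eq:smooth}
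\E\sum_{\text{ticks }\tau}H(\tau)=\mu\,\E\int H(t)\,dt .
\end{equation}

\subsection{Balance of Time Stamps}

Let $x(t)$ be the stamp of the last packet to have reached the second queue by time $t$. Let $y(t)$ be the stamp of the last packet to have entered transmission. The processes $u\le y\le x$ are nondecreasing, and
\begin{equation}\label{eq:split}
\Delta=(t-x)+(x-y)+(y-u).
\end{equation}

\begin{Lemma}\label{lem:bal}
For each $v\in\{x,y,u\}$ we have $\E[v(c_1)-v(c_0)]=d$. In particular, $\E[X_1]=d$.
\end{Lemma}

\begin{Proof}
By the ergodic theorem, $v(c_n)/n\to\E[v(c_1)-v(c_0)]$ and $c_n/n\to d$ almost surely. The difference $c_n-v(c_n)$ is finite and its law does not depend on $n$. Hence $(c_n-v(c_n))/n\to0$ in probability, and the two limits agree.
\end{Proof}

For a delivered packet $i$, let $T_i$ be the time from $t_i$ to its delivery. The discipline of the second queue enters only through the three numbers
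\[
\ell=\E\int_{c_0}^{c_1}(x-y)\,dt,\qquad f=\Pr[\text{packet $0$ is delivered}],\qquad \theta=\E[T_0;\text{packet $0$ is delivered}].
\]

\begin{Lemma}\label{lem:red}
Under each of the three disciplines,
\[
\E[\Delta]=\Delta_c+\frac1\mu+\frac\ell d,\qquad \E[\PAoI]=\frac{d+\theta}{f}.
\]
\end{Lemma}

\begin{Proof}
By the ergodic theorem, $\E[\Delta]=d^{-1}\E\int_{c_0}^{c_1}\Delta\,dt$. We integrate the terms of \eqref{eq:split}. Inside gap $1$ we have $t-x=A_0+(t-c_0)$, which contributes $ad+\E[D^2]/2=d\Delta_c$. The second term contributes $\ell$.

For the third term, note that $u$ moves only at ticks, and that every tick $\tau$ sets $u(\tau)=y(\tau-)$. Indeed, a busy transmitter delivers the last packet that entered it, and an idle transmitter has already delivered that packet. Lemma~\ref{lem:bal} for $u$ and \eqref{eq:smooth} give
\[
d=\E\sum_{\text{ticks }\tau\text{ in gap }1}(y-u)(\tau-)=\mu\,\E\int_{c_0}^{c_1}(y-u)\,dt .
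\]
So the third term contributes $d/\mu$, which proves the first formula.

Let $i_1<i_2<\cdots$ be the positive indices of delivered packets. The peak just before packet $i_n$ is delivered equals $T_{i_n}+t_{i_n}-t_{i_{n-1}}$. When the peaks are summed, the differences of stamps telescope. By the ergodic theorem,
\[
\frac{n}{i_n}\to f,\qquad \frac{t_{i_n}}{i_n}\to d,\qquad \frac1{i_n}\sum_{j\le n}T_{i_j}\to\theta .
\]
Here $f>0$, since every gap that contains a tick contains a delivery. The second formula follows.
\end{Proof}

In the two non-preemptive disciplines, let $B_i=1$ if packet $i$ finds the transmitter busy, and $B_i=0$ otherwise. In these disciplines a packet that enters transmission is delivered at the next tick. Transmission time therefore contributes $f/\mu$ to $\theta$.

\section{Computation Followed by GI/M/1/1}\label{sec:a}

Just after each arrival the second queue holds exactly one packet, so $B_i=\one\{N_i=0\}$.

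\subsection{Average AoI}

The lag $x-y$ changes only at arrivals, so it keeps the value $L=(x-y)(c_0)$ until $c_1$. Since $L$ is independent of gap $1$, we have $\ell=d\,\E[L]$. Over gap $1$, the stamp $y$ advances by $(L+X_1)(1-B_1)$. Lemma~\ref{lem:bal} for $y$ reads
\[
d=(1-q_0)\E[L]+d-\E[X_1B_1].
\]
Using $X_1=A_0+D_1-A_1$ and \eqref{eq:q}, we obtain
\[
\frac\ell d=\frac{\E[X_1B_1]}{1-q_0}=\frac{aq_0+q_1/\mu-m_0}{1-q_0}.
\]

\subsection{Average Peak AoI}

Packet $0$ is delivered exactly when $N_0\ge1$, and it never waits. Thus $f=1-q_0$ and $\theta=a-m_0+f/\mu$. Lemma~\ref{lem:red} now gives part (a).

\section{Computation Followed by GI/M/1/$2^*$}\label{sec:b}

Just after $c_0$ the second queue holds $1+B_0$ packets, so
\[
B_1=\one\{N_1=0\}+B_0\one\{N_1=1\}.
\]
Gap $1$ is independent of $(A_0,B_0)$. Taking expectations gives $\E[B_1]=q_0+q_1\E[B_0]$, so $\E[B_i]=p$. Multiplying the same identity by $A_1$, $D_1$ and $A_0$ in turn and using \eqref{eq:q} gives
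\begin{equation}\label{eq:mom}
\E[A_1B_1]=m_0+pm_1=b,\qquad \E[D_1B_1]=\frac{q_1+2pq_2}{\mu},\qquad \E[A_0B_1]=aq_0+bq_1 .
\end{equation}

\subsection{Average AoI}

The newest packet is always either in the buffer or has already entered transmission. Hence every tick $\tau$ advances $y$ by $(x-y)(\tau-)$. For the same reason $x=y$ whenever the transmitter is idle, so the arrival at $c_1$ advances $y$ by $X_1(1-B_1)$. By \eqref{eq:smooth}, Lemma~\ref{lem:bal} for $y$ reads
\[
d=\mu\ell+d-\E[X_1B_1].
\]
With \eqref{eq:mom}, this gives
\[
\mu\ell=\E[X_1B_1]=\frac{q_1+2pq_2}{\mu}+aq_0-(1-q_1)b .
\]

\subsection{Average Peak AoI}

Packet $0$ is lost exactly when $B_0=1$ and $N_1=0$, so $f=1-pq_0$. Its computation time contributes $a-q_0b$ to $\theta$. It waits and is then delivered exactly when $B_0=1$ and $N_1\ge1$, and the wait is then $S$. By \eqref{eq:S}, waiting contributes $p(1-q_0-q_1)/\mu=q_0(1-p)/\mu$. Therefore
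\[
\theta=a-q_0b+\frac{q_0(1-p)}{\mu}+\frac f\mu ,
\]
and Lemma~\ref{lem:red} gives part (b).

\section{Computation Followed by GI/M/1 with Preemption}\label{sec:c}

\subsection{Average AoI}

Every packet enters transmission on arrival. Thus $x=y$ and $\ell=0$.

\subsection{Average Peak AoI}

Packet $0$ is delivered exactly when $N_1\ge1$, and then $T_0=A_0+S$. By \eqref{eq:S}, $f=1-q_0$ and $\theta=af+(f-q_1)/\mu$. Lemma~\ref{lem:red} gives part (c).

\section{The Two Computation Queues}\label{sec:d}

Each gap begins with an idle period $I$ of the first queue, which is exponential with rate $\lambda$.

\subsection{M/GI/1/1}

Here $A=P$ and $D=I+P$, with $I$ and $P$ independent. This gives $F$, $G$, $a$ and $d$. The value of $\Delta_c$ follows from $\E[D^2]=\E[P^2]+2d/\lambda$.

\subsection{M/GI/1 with Preemption}

Each job survives with probability $M_P(\lambda)>0$, so $D$ is finite. Fix $\gamma>0$, let $h(s)=1$ or $h(s)=s$, and put $J=\E[h(A)e^{-\gamma(D-I)}]$. This is finite because $A\le D-I$. The first job in the gap either finishes before the next arrival, or is replaced by that arrival, at which point the process starts afresh. Hence
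\[
J=\E[h(P)e^{-(\lambda+\gamma)P}]+\frac{\lambda}{\lambda+\gamma}\bigl(1-M_P(\lambda+\gamma)\bigr)J .
\]
Solving for $J$ and multiplying by $\E[e^{-\gamma I}]=\lambda/(\lambda+\gamma)$ gives the stated $F$ and $G$. Letting $\gamma\downarrow0$ in $G$ gives $a$. With $d_*=1/(\lambda M_P(\lambda))$, expansion at $\gamma=0$ yields
\[
1-F(\gamma)=\frac{\gamma}{\gamma+\lambda M_P(\lambda+\gamma)}=d_*\gamma-d_*(d_*-a)\gamma^2+O(\gamma^3).
\]
Thus $d=d_*$ and $\E[D^2]/2=d(d-a)$, so $\Delta_c=d$, the known average AoI of this queue \cite{inoue}. This proves part (d) and completes the proof of Theorem~\ref{thm}.

\section{Numerical Results and Comparison}

This section is not needed for the proof. It compares Theorem~\ref{thm} with the arXiv text of \cite{zou}; we have not examined later versions.

Take $\lambda=\mu=1$ and $P$ exponential with mean $1$. Both computation queues then have $F(\gamma)=(1+\gamma)^{-2}$, so $d=2$, $q_0=q_1=1/4$, $q_2=3/16$ and $p=1/3$. The values of $(a,m_0,m_1,\Delta_c)$ are $(1,\frac18,\frac3{16},\frac52)$ without preemption and $(\frac12,\frac1{12},\frac19,2)$ with preemption. Table~\ref{tab} lists the results.

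\begin{table}[!ht]
\centering
\caption{Exact values for $\lambda=\mu=1$ and $P$ exponential with mean $1$}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll|cc|cc}
\hline
 & & \multicolumn{2}{c|}{Average AoI} & \multicolumn{2}{c}{Average peak AoI}\\
First queue & Second queue & Theorem~\ref{thm} & Printed in \cite{zou} & Theorem~\ref{thm} & Printed in \cite{zou}\\
\hline
M/GI/1/1 & GI/M/1/1 & $4$ & $4$ & $29/6$ & $23/5$\\
M/GI/1/1 & GI/M/1/$2^*$ & $479/128$ & $181/48$ & $775/176$ & $48/11$\\
M/GI/1/1 & preemptive & $7/2$ & $7/2$ & $13/3$ & $13/3$\\
preemptive & GI/M/1/$2^*$ & $923/288$ & $1387/432$ & $1535/396$ & $73/22$\\
\hline
\end{tabular}
\end{table}

The three agreements in the table hold for all parameters. For M/GI/1/1 followed by GI/M/1/1, our term $\ell/d$ equals
\[
\frac{\lambda M_P(\mu)\,\bigl((\lambda+\mu)\E[P]+1\bigr)}{(\lambda+\mu)\bigl(\lambda+\mu-\lambda M_P(\mu)\bigr)} .
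\]
This is $1/d$ times the last term of $\E[X_iT_i]$ in \cite[Sec.~III-A]{zou}, and the remaining terms of their average add up to $\Delta_c+1/\mu$. For preemptive transmission, the quantities $\E[W']$ and $\E[S']$ of \cite[App.~C]{zou} add up to $1/\mu$. Their two formulas then reduce to part (c).

The four differences for GI/M/1/$2^*$ have a common source. When \cite{zou} conditions on the state found by the previous packet, it keeps the unconditional mean for that packet's computation time. This replaces $b=\E[A_0B_0]$ by $ap$. However, a long computation gives the transmitter more time to empty, so $A_0$ and $B_0$ are correlated in general. In the second row of the table, $b=3/16$ while $ap=1/3$. Making this replacement in the last identity of \eqref{eq:mom} and in the term $q_0b$ of part (b) recovers the expressions of \cite{zou}, up to misprints. (The coefficient of $M_{(P,1)}(\mu)$ in the last display of their Sec.~IV-A is misprinted, and the last display of their Sec.~VI-B drops a term $\E[Y]$.) For deterministic $P$ we have $b=ap$, and only the misprints remain.

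The peak formula for GI/M/1/1 in \cite[Sec.~III-B]{zou} has a further problem. It divides by $1-q_0^2$, whereas the fraction of packets delivered is $1-q_0$. There is an independent check in this case. For exponential $P$ of rate $\nu$, part (a) becomes
\[
\E[\PAoI]=\frac1\lambda+\frac2\nu+\frac2\mu+\frac1{\nu+\mu}-\frac2{\lambda+\nu+\mu},
\]
which is the formula obtained by a different method in \cite[Corollary~3]{sinha}.

\section{Conclusions}

With a Poisson-fed bufferless computation server and an exponential transmitter, the average AoI is the sum of three terms. They are the age at the output of the computation server, one mean transmission time, and the lag $\ell/d$ caused by packets that find the transmitter busy. The last two terms, and the average peak AoI, follow from the fact that every time stamp advances by $d$ per gap on average. This gives exact expressions for all four schemes of \cite{zou} and corrects five of the eight printed there. We have not repeated the numerical optimization over $\E[P]$ in \cite{zou}; it can be carried out with Theorem~\ref{thm} by setting $1/\mu=g(\E[P])$.

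\end{document}
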